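\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Dcal}{\mathcal D}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Gcal}{\mathcal G}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\Tcal}{\mathcal T}
\newcommand{\Ucal}{\mathcal U}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bmo}{\mathrm{bmo}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\br}{\bar\rho}
\newcommand{\bk}{\bar\kappa}
\newcommand{\bh}{\bar h}
\newcommand{\bL}{\bar L}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
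\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{Linear-quadratic stochastic delayed control with random coefficients: an exact solvability criterion for the Riccati system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lefebvre and Miller solved the Riccati partial differential equations attached to the scalar system $dX_t=\alpha_{t-d}(b\,dt+\sigma\,dW_t)$, for constant coefficients and a short horizon. We treat every horizon and dimension, with bounded coefficients adapted to a Brownian filtration. Delayed states and controls may enter the drift, the diffusion and the cost; the delays are multiples of $d>0$, and the control has no instantaneous effect. The Riccati equations become backward stochastic transport equations whose boundary data contain their own martingale integrands. We prove that they have an admissible solution, meaning one with a square-integrable closed loop, if and only if the cost is uniformly convex. This solution is unique, while non-admissible solutions can also exist. For a single control delay, no state delay, nonnegative running weights and a uniformly positive terminal weight, the criterion is an explicit condition involving neither the drift nor the size of the horizon. In the scalar model it reads $\sigma\ne0$. We apply the result to the Markowitz problem with execution delay and random market parameters.
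\end{abstract}

\tableofcontents

\section{Introduction}

When a decision takes effect only after a delay $d$, the decisions already taken but not yet executed belong to the state of the system. This leads to infinite dimensional Riccati equations, see \cite{ichikawa} in the deterministic case and \cite{fabbri} for the infinite dimensional representation of stochastic problems with a delayed control in the diffusion.

\cite{LM} studied the model problem
\begin{equation}\label{eq:LM}
dX_t=\alpha_{t-d}(b\,dt+\sigma\,dW_t),\qquad \text{minimize } \E[X_T^2],
\end{equation}
with real constants $b,\sigma$. They expressed the optimal feedback through four kernels solving Riccati partial differential equations. Their Proposition 3.3 gives existence and uniqueness when $\mathcal N\ge2$ and $T<\mathcal Nd$, where $\mathcal N$ counts the steps during which the recursion $a_0=1$, $a_{i+1}=a_i-d(b/\sigma)^2/a_i$ stays positive. This keeps $T$ below $(\sigma/b)^2$. They suggest that the delay makes an additional restriction necessary, and point out that their existence result does not directly carry over to higher dimension (Remarks 2.1 and 2.2 there).

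Related results fall into two groups. \emph{With delay and deterministic coefficients}, \cite{ZX} characterized the optimal control of It\^o systems with one input delay by a Riccati-type equation, and \cite{Ni} treated indefinite weights in discrete time. More recently, \cite{MWZ} solved a Riccati system for time-varying problems with state and control delays, using the Volterra theory of \cite{HW}. They allow distributed delays and an instantaneous control, which we do not, but the pointwise delayed control is absent from the diffusion in their state equation (1.1). \emph{With random coefficients and no delay}, the solvability of the backward stochastic Riccati equation is a problem going back to \cite{bismut}. It was settled under positivity conditions by \cite{tang} and \cite{KT}, and under uniform convexity by \cite{SXY}. The use of uniform convexity as a criterion for Riccati solvability comes from \cite{SLY}.

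In this paper the coefficients are random and the delayed control enters the diffusion. We know of no earlier existence theorem for the Riccati system in this situation. The difficulty is already visible in \eqref{eq:LM}. If $b,\sigma$ are random, the boundary condition $P_{12}(t,-d)=bP_{11}(t)$ of \cite{LM} turns into
\[
P_{12}(t,-d)=b_tP_{11}(t)+\sigma_t\Lambda_t,
\]
where $\Lambda$ is the martingale integrand of $P_{11}$. In the same way, the boundary value of $P_{22}$ contains the martingale integrand of $P_{12}$. These data are a priori only square integrable, whereas the equations are quadratic in the traces of the kernels on the opposite boundary. A contraction in the supremum norm is therefore not available.\\

\noindent\textbf{Main contributions.} Our standing assumptions are that the coefficients are bounded and adapted to a Brownian filtration, that all delays are multiples of $d$, and that the control acts only after a delay. The horizon and the dimensions are arbitrary.
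\begin{enumerate}[label=(\arabic*)]
\item The Riccati system has an admissible solution if and only if the cost is uniformly convex. This solution is unique and gives the optimal feedback and the value (Theorem \ref{T:main}). The weights may be indefinite.
\item Suppose there is one control delay and no state delay, the running weights are nonnegative and the terminal weight is uniformly positive. Then the criterion is explicit (Theorem \ref{T:explicit}). For \eqref{eq:LM} with random $b,\sigma$ it says that $\E[\sigma_{t+d}^2\,|\,\Fcal_t]$ is bounded away from zero. In particular the condition $T<\mathcal Nd$ can be dropped.
\item Uniqueness fails without admissibility (Example \ref{ex:nonunique}).
\item We obtain the efficient strategies and frontier with execution delay and random market parameters, under the condition in (2) and a nonzero expected return (Theorem \ref{T:mv}).
\end{enumerate}
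As in \cite{alekal} and \cite{LM}, we work backward over time slices of length $d$. On each slice, the nonlinear part of the system reduces to a triangular factorization of the Hessian of the cost. We prove such a factorization on the space of adapted processes, following the deterministic scheme of \cite{GK}. It involves Fredholm equations for adapted processes with a random kernel; for deterministic kernels see \cite{ANT}. The remaining equations are linear and can be solved one after the other.\\

\noindent\textbf{Outline of the paper.} Section \ref{S:form} introduces the problem and the Riccati system. Section \ref{S:verif} contains the verification theorem and the solvability criteria. Section \ref{S:mv} deals with portfolio selection. The solution is constructed in Appendix \ref{S:app}.\\

\noindent\textbf{Notations.} $W=(W^1,\dots,W^m)$ is a Brownian motion, $\F=(\Fcal_t)$ its augmented filtration, and $\E_t=\E[\,\cdot\,|\Fcal_t]$. The repeated index $j$ is summed from $1$ to $m$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the $L^2$ norm of a function in its free real variables, $\omega$ being fixed. The Hilbert space $L^2_\F([a,\tau],\R^l)$ of square-integrable progressive processes has scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_\F$. The letter $c$ denotes deterministic constants that may change from line to line.

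A progressive process $\phi$ is in $\bmo$ if $[\phi]^2:=\sup_t\operatorname{ess\,sup}\E_t\int_t^T|\phi_v|^2dv<\infty$. For $\phi,\psi\in\bmo$ and $Y\geq0$ continuous, adapted and nondecreasing, one has the classical energy inequalities
\begin{equation}\label{eq:energy}
\E_t\int_t^T|\phi_v|^2Y_v\,dv\le[\phi]^2\,\E_tY_T,\qquad
\E_t\Big[\int_t^T|\phi_v|^2dv\int_t^T|\psi_v|^2dv\Big]\le2[\phi]^2[\psi]^2 .
\end{equation}
The first follows by integrating by parts and conditioning. The second follows from the first by splitting $[t,T]^2$ along its diagonal.

We also use the following fact \citep{GK}: if $g(t,s)$ is a square-integrable kernel vanishing for $s>t$, its integral operator is quasinilpotent. Hence $(\Id+g)^{-1}=\Id+k$, where the \emph{resolvent} $k=\sum_{i\ge1}(-g)^i$ is a kernel of the same type.

\section{The delayed problem and its Riccati system}\label{S:form}

Fix $T>d>0$. The state $X$ takes values in $\R^n$, the control $\alpha$ in $\R^l$, and the delayed input $u$ in $\R^p$:
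\begin{equation}\label{eq:state}
\begin{cases}
dX_t=(A_tX_t+B_tu_t)\,dt+(C_{j,t}X_t+D_{j,t}u_t)\,dW^j_t,& t\le T,\\
u_{t+d}=F\alpha_t+SX_t+Lu_t,& t\le T-d.
\end{cases}
\end{equation}
Let $I_t=[t,(t+d)\wedge T]$. An \emph{extended state} at time $t$ is a square-integrable $\Fcal_t$-measurable variable $z=(x,\gamma)$ with values in $\R^n\times L^2(I_t,\R^p)$. It prescribes $X_t=x$ and the pending inputs $u=\gamma$ on $I_t$. The controls form the space $\Acal_t=L^2_\F([t,T-d],\R^l)$, which is $\{0\}$ if $t\ge T-d$. The cost is
\begin{equation}\label{eq:cost}
J_t(z;\alpha)=\E_t\Big[X_T^\top GX_T+\int_t^T\big(X_v^\top Q_vX_v+u_v^\top N_vu_v\big)dv\Big].
\end{equation}
Throughout, $A,B,C_j,D_j,Q,N$ are bounded and progressive, $G$ is bounded and $\Fcal_T$-measurable, $G,Q,N$ are symmetric, and $F,S,L$ are constant matrices. Solving \eqref{eq:state} on successive intervals of length $d$ gives a unique solution, and
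\begin{equation}\label{eq:apriori}
\E\Big[\sup_v|X_v|^2+\int_t^T|u_v|^2dv\Big]\le c\big(\E[|x|^2+\|\gamma\|^2]+\|\alpha\|_\F^2\big).
\end{equation}

\begin{remark}
The choice $F=\Id$, $S=0$, $L=0$ gives $u_t=\alpha_{t-d}$. We call this the \emph{single delay case}; it contains \eqref{eq:LM}. To obtain delays $d,2d,\dots,\nu d$ in both the control and the state, take
\[
u_t=(\alpha_{t-d},X_{t-d},\dots,\alpha_{t-\nu d},X_{t-\nu d}),
\]
with $F$ and $S$ filling the first two blocks and $L$ shifting the others.
\end{remark}

We look for a value function of the form
\begin{equation}\label{eq:V}
V_t(z)=x^\top P_tx+2\int_{I_t}\gamma_s^\top K(t,s)x\,ds+\int_{I_t}\gamma_s^\top R(t,s)\gamma_s\,ds+\iint_{I_t^2}\gamma_r^\top H(t,r,s)\gamma_s\,dr\,ds .
\end{equation}
Here $P$ and $R$ are symmetric and $H(t,s,r)=H(t,r,s)^\top$. The variables $r,s\in I_t$ are execution dates, and all kernels are extended by zero outside their domains. For $t<T-d$, denote the traces at the newest date by
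\begin{equation}\label{eq:traces}
\rho_t=R(t,t+d),\qquad \kappa_t=K(t,t+d),\qquad h_t(s)=H(t,t+d,s),
\end{equation}
and set
\begin{equation}\label{eq:bars}
\br=F^\top\rho F,\qquad \bk=F^\top(\kappa+\rho S),\qquad \bh=F^\top h,\qquad \bL=F^\top\rho L .
\end{equation}
For $t\ge T-d$ all these quantities, and also $\br^{-1}$, are zero by convention.

Formally, one asks that the drift of $V_t$ along the extended state, plus the running cost, be a perfect square in $\alpha_t$. This gives the Riccati equations, where $s<r$ in the last line:
\begin{equation}\label{eq:ric}
\begin{aligned}
dP_t&=-\big[A^\top P+PA+C_j^\top PC_j+C_j^\top\Lambda_j+\Lambda_jC_j+\widetilde Q\big]_t\,dt+\Lambda_{j,t}\,dW^j_t,\\
dK(t,s)&=-\big[K(t,s)A_t+Z_j(t,s)C_{j,t}+h_t(s)^\top S-\bh_t(s)^\top\br_t^{-1}\bk_t\big]dt+Z_j(t,s)\,dW_t^j,\\
R(t,s)&=\E_t[R(s,s)],\\
H(t,r,s)&=\E_t\Big[H(s,r,s)-\int_t^s\bh_v(r)^\top\br_v^{-1}\bh_v(s)\,dv\Big].
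\end{aligned}
\end{equation}
The source term of the first equation is
\[
\widetilde Q=Q+S^\top\rho S+S^\top\kappa+\kappa^\top S-\bk^\top\br^{-1}\bk .
\]
The boundary and final conditions are
\begin{equation}\label{eq:bdry}
\begin{aligned}
K(s,s)&=K^0_s+L^\top(\kappa_s+\rho_sS)-\bL_s^\top\br_s^{-1}\bk_s,\\
R(s,s)&=R^0_s+L^\top\rho_sL-\bL_s^\top\br_s^{-1}\bL_s,\\
H(s,r,s)&=H^0(r,s)+h_s(r)^\top L-\bh_s(r)^\top\br_s^{-1}\bL_s,\qquad\quad P_T=G,
\end{aligned}
\end{equation}
where
\[
K^0=B^\top P+D_j^\top(PC_j+\Lambda_j),\quad R^0=N+D_j^\top PD_j,\quad H^0(r,s)=K(s,r)B_s+Z_j(s,r)D_{j,s}.
\]

\begin{remark}\label{R:dictionary}
For \eqref{eq:LM}, put $P_{11}=P$ and, for $r,s\in[-d,0]$,
\[
P_{12}(t,s)=K(t,t+s+d),\qquad P_{\hat{22}}(t,s)=R(t,t+s+d),
\]
\[
P_{22}(t,s,r)=H(t,t+s+d,t+r+d).
\]
For deterministic kernels, \eqref{eq:ric}--\eqref{eq:bdry} is then the system (2.9)--(2.11) of \cite{LM}, written along its characteristics.
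\end{remark}

\begin{definition}\label{D:sol}
A \emph{solution} on $[\tau,T]$ consists of jointly measurable fields $P,K,R,H$, $\Lambda,Z$, progressive in $t\in[\tau,T]$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item The process $P$ and, for almost all $s$ and $(r,s)$, the processes $K(\cdot,s)$, $R(\cdot,s)$, $H(\cdot,r,s)$ are continuous on their closed time intervals and satisfy \eqref{eq:ric}--\eqref{eq:bdry}.
\item $P$ and $R$ are bounded, and $\|K(t,\cdot)\|+\|H(t,\cdot,\cdot)\|\le c$ a.s.\ for every $t$.
\item The processes $\Lambda_t$, $\kappa_t$, $\|Z(t,\cdot)\|$ and $\|h_t\|$ are in $\bmo$.
\item For some $\eps>0$, $\br\ge\eps\,\Id$ almost everywhere on $[\tau,T-d]\times\Omega$.
\end{enumerate}
\end{definition}

Given a solution, let $(X,u)$ start from $z$ at time $t$ with the control $\alpha$. The candidate feedback is
\begin{equation}\label{eq:feedback}
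\Tcal^t(z,\alpha)_v=-\br_v^{-1}\Big\{\bk_vX_v+\bL_vu_v+\int_{I_v}\bh_v(s)u_s\,ds\Big\},\qquad t\le v\le T-d .
\end{equation}
Apply \eqref{eq:energy} with the adapted processes $Y_v=\sup_{[t,v]}|X|^2$ and $Y_v=\int_t^{(v+d)\wedge T}|u_s|^2ds$. Together with \eqref{eq:apriori}, this shows that $(z,\alpha)\mapsto\Tcal^t(z,\alpha)$ is a bounded linear map into $\Acal_t$. We put
\[
\Ucal_t\alpha=\alpha-\Tcal^t(0,\alpha).
\]

\begin{definition}\label{D:adm}
A solution on $[\tau,T]$ is \emph{admissible} if $\Ucal_\tau$ maps $\Acal_\tau$ onto itself. In other words, for every $\beta\in\Acal_\tau$ the closed-loop equation $\alpha=\Tcal^\tau(0,\alpha)+\beta$ has a square-integrable solution.
\end{definition}

\section{Verification and solvability results}\label{S:verif}

We begin with the completion of the square, which extends Theorem 3.1 of \cite{LM}. Write $|y|_{\br}^2=y^\top\br y$.

\begin{theorem}[Verification]\label{T:verif}
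For any solution on $[\tau,T]$, any $t\in[\tau,T]$, any extended state $z$ at time $t$ and any $\alpha\in\Acal_t$,
\begin{equation}\label{eq:square}
J_t(z;\alpha)=V_t(z)+\E_t\int_{[t,T-d]}\big|\alpha_v-\Tcal^t(z,\alpha)_v\big|^2_{\br_v}\,dv .
\end{equation}
\end{theorem}

\begin{proof}
Both sides are continuous in $(z,\alpha)$ with values in $L^1(\Omega)$, so we may assume that $x,\gamma,\alpha$ are uniformly bounded. Then $\sup|X|$ and $\sup|u|$ have moments of all orders. By Definition \ref{D:sol}, the stochastic integrals below are martingales and Fubini's theorem applies. Put
\[
u^+_v=u_{v+d},\quad w=SX+Lu,\quad \eta_v=\int_{I_v}h_v(s)u_s\,ds,\quad\bar\eta=F^\top\eta,\quad (y,y')_*=y^\top\br^{-1}y',
\]
and $|y|_*^2=(y,y)_*$. Integrals without limits are over $[t,T]$, and $\Delta=\{(r,s):t<s<r<(s+d)\wedge T\}$. The input $u_r$ is known at time $t_r=t\vee(r-d)$.

It\^o's formula for $X^\top PX$ gives
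\[
J_t=x^\top P_tx+\E_t\int\Big[2u^\top K^0X+u^\top R^0u+|\bk X|_*^2-(SX)^\top\rho SX-2(SX)^\top\kappa X\Big]dv .
\]
Next apply It\^o's formula to $v\mapsto u_r^\top K(v,r)X_v$ on $[t_r,r]$, and integrate in $r$:
\begin{align*}
\E_t\int u_r^\top K(r,r)X_r\,dr={}&\int_{I_t}\gamma_r^\top K(t,r)x\,dr+\E_t\iint_\Delta u_r^\top H^0(r,s)u_s\,dr\,ds\\
&+\E_t\int\Big[(u^+)^\top\kappa X-\eta^\top SX+(\bar\eta,\bk X)_*\Big]dv .
\end{align*}
For $(r,s)\in\Delta$, both $u_r$ and $u_s$ are $\Fcal_{t_r}$-measurable. The last two equations of \eqref{eq:ric} therefore give
\begin{align*}
2\,\E_t\iint_\Delta u_r^\top H(s,r,s)u_s\,dr\,ds&=\iint_{I_t^2}\gamma_r^\top H(t,r,s)\gamma_s\,dr\,ds+\E_t\int\Big[2(u^+)^\top\eta+|\bar\eta|_*^2\Big]dv,\\
\E_t\int u_r^\top R(r,r)u_r\,dr&=\int_{I_t}\gamma_r^\top R(t,r)\gamma_r\,dr+\E_t\int(u^+)^\top\rho u^+dv .
\end{align*}
Eliminate $K^0,R^0,H^0$ from these four identities by \eqref{eq:bdry}. With
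\[
\phi=\bk X+\bL u+\bar\eta=F^\top(\rho w+\kappa X+\eta),
\]
the result is
\[
J_t-V_t=\E_t\int\Big[|\phi|_*^2+(u^+)^\top\rho u^+-w^\top\rho w+2(u^+-w)^\top(\kappa X+\eta)\Big]dv .
\]
The integrand vanishes after $T-d$. Before $T-d$ we have $u^+=w+F\alpha$, so it equals $|\phi|_*^2+\alpha^\top\br\alpha+2\alpha^\top\phi=|\alpha+\br^{-1}\phi|_{\br}^2$.
\end{proof}

Let $a<\tau\le(a+d)\wedge(T-d)$. If the system starts from $z=0$ at time $a$, then $X=0$ and $u=0$ on $[a,a+d]$, and $u_{s+d}=F\alpha_s$ for $s\in[a,\tau]$. On $[a,\tau]$, the process $\Ucal_a\alpha$ is therefore equal to
\begin{equation}\label{eq:U}
(U^{a,\tau}\alpha)_t=\alpha_t+\int_a^t\br_t^{-1}\bh_t(s+d)F\alpha_s\,ds .
\end{equation}
For almost every $\omega$, this Volterra operator is invertible on $L^2([a,\tau],\R^l)$. Its inverse preserves adaptedness, but need not preserve integrability in $\omega$.

\begin{proposition}\label{P:adm}
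Consider a solution on $[a,T]$.
\begin{enumerate}[label=(\roman*)]
\item Let $\tau$ be as above. If the solution is admissible on $[\tau,T]$ and $U^{a,\tau}$ maps $L^2_\F([a,\tau],\R^l)$ onto itself, then it is admissible on $[a,T]$. In particular, every deterministic solution is admissible.
\item If the solution is admissible, then $\Ucal_t$ has a bounded inverse for every $t\ge a$. For each $z$, the equation $\alpha=\Tcal^t(z,\alpha)$ has exactly one solution $\alpha^*\in\Acal_t$. It is the unique optimal control, and $J_t(z;\alpha^*)=V_t(z)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) In the decomposition $\Acal_a=L^2_\F([a,\tau],\R^l)\oplus\Acal_\tau$, the operator $\Ucal_a$ is block triangular, with diagonal blocks $U^{a,\tau}$ and $\Ucal_\tau$. This gives the first claim. For a deterministic solution the resolvent of \eqref{eq:U} is deterministic, so $U^{a,\tau}$ is onto, and we conclude by backward induction from $T-d$.

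(ii) Applying the injectivity of \eqref{eq:U} on successive intervals, we see that $\Ucal_a\alpha=0$ on $[a,t]$ forces $\alpha=0$ on $[a,t]$. Hence each $\Ucal_t$ is bijective, and its inverse is bounded. The closed-loop equation reads $\Ucal_t\alpha=\Tcal^t(z,0)$. The remaining claims follow from \eqref{eq:square}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{T:main}
Under the standing assumptions of Section \ref{S:form}, and for any $T>d>0$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item The cost is uniformly convex: there is $\eps>0$ with $J_0(0;\alpha)\ge\eps\|\alpha\|_\F^2$ for all $\alpha\in\Acal_0$.
\item The system \eqref{eq:ric}--\eqref{eq:bdry} has an admissible solution on $[0,T]$.
\end{enumerate}
In that case the admissible solution is unique, \eqref{eq:feedback} is the optimal feedback and \eqref{eq:V} is the value. The form $\widetilde V$ of any other solution satisfies $\widetilde V_t\le V_t$. If the coefficients are deterministic, so is the admissible solution.
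\end{theorem}

\begin{proof}
The implication (a)$\Rightarrow$(b) is proved in Appendix \ref{S:app}. Conversely, under (b), \eqref{eq:square} gives $J_0(0;\alpha)\ge\eps\|\Ucal_0\alpha\|^2_\F$, and $\Ucal_0$ has a bounded inverse. The feedback and the value are given by Proposition \ref{P:adm}. Applying \eqref{eq:square} to another solution gives $\widetilde V_t(z)\le J_t(z;\alpha^*)=V_t(z)$.

Two admissible solutions have the same value. So, almost surely, their forms agree for all rational $t$ and all $z$ in a countable dense set, hence for all $z$. The form $V_t$ determines $P_t$, $K(t,\cdot)$, and the sum of the multiplication operator $R(t,\cdot)$ and the compact operator $H(t,\cdot,\cdot)$. A compact multiplication operator on $L^2(I_t,\R^p)$ is zero, so $R(t,\cdot)$ and $H(t,\cdot,\cdot)$ are determined separately. By continuity in $t$, the two solutions agree for almost all $s$ and $(r,s)$, traces included. Their martingale integrands then agree as well.

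Finally, let the coefficients and $z$ be deterministic. Let $\Gcal$ be generated by the increments of $W$ after $t$. For $\alpha\in\Acal_t$, the process $\alpha'=\E[\alpha|\Gcal]$ is in $\Acal_t$ and its trajectory is $\E[(X,u)|\Gcal]$, because $\Gcal$ is independent of $\Fcal_t$. Thus
\[
\E J_t(z;\alpha)=\E J_t(z;\alpha')+\E J_t(0;\alpha-\alpha').
\]
By (a), the optimal control is $\Gcal$-measurable, so $V_t(z)$ is constant. The identification above shows that the kernels are deterministic.
\end{proof}

For the costs that motivate \cite{LM}, condition (a) can be read off the coefficients. Put $\Sigma=N+D_j^\top D_j$.

\begin{theorem}\label{T:explicit}
In the single delay case, assume $Q\ge0$, $N\ge0$ and $G\ge\delta\,\Id$ for some $\delta>0$. Then \eqref{eq:ric}--\eqref{eq:bdry} has a solution on $[0,T]$ if and only if, for some $\eps>0$,
\begin{equation}\label{eq:crit}
\E_t[\Sigma_{t+d}]\ge\eps\,\Id\qquad dt\otimes d\P\text{-a.e.\ on }[0,T-d]\times\Omega .
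\end{equation}
In that case it has a unique admissible solution, whose component $P$ is uniformly positive definite. If moreover $\Sigma\ge\eps\,\Id$, this is the only solution whose forms $V_t$ are all nonnegative.
\end{theorem}

\begin{proof}
For any solution, $\br_t=\E_t[(N+D_j^\top PD_j)_{t+d}]\le c\,\E_t[\Sigma_{t+d}]$. So \eqref{eq:crit} is necessary.

Assume \eqref{eq:crit}, and take $\delta\le1$. By Young's inequality, there is a constant $\nu$ such that for all $x$ and $u$
\[
\nu|x|^2+2x^\top(Ax+Bu)+\sum_j|C_jx+D_ju|^2\ge\frac12\sum_j|D_ju|^2-\frac\eps4|u|^2 .
\]
It\^o's formula for $e^{-\nu(T-s)}|X_s|^2$ then gives
\begin{equation}\label{eq:coercive}
\delta^{-1}J_t(z;\alpha)\ge e^{-\nu(T-t)}|x|^2+\E_t\int_t^Te^{-\nu(T-s)}\Big(\frac12u_s^\top\Sigma_su_s-\frac\eps4|u_s|^2\Big)ds .
\end{equation}
For $s>t+d$, conditioning on $\Fcal_{s-d}$ shows that $\E_t[u_s^\top\Sigma_su_s]\ge\eps\,\E_t|\alpha_{s-d}|^2$. Taking $\gamma=0$, we obtain condition (a) of Theorem \ref{T:main}, and then $P_t\ge\delta e^{-\nu T}\Id$.

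Now let $\Sigma\ge\eps\,\Id$, and consider a solution with nonnegative forms. It is trivially admissible on $[T-d,T]$. Suppose that it is admissible on $[\tau,T]$, with $0<\tau\le T-d$, and put $a=(\tau-d)^+$. By Proposition \ref{P:adm}(i), it suffices to show that $U=U^{a,\tau}$ is onto. Since $V_\tau$ is the value, \eqref{eq:coercive} gives $\|\gamma\|^2\le cV_\tau(0,\gamma)$.

Let $\alpha\in L^2_\F([a,\tau],\R^l)$, and let $z_t$ be the resulting extended state, with $z_a=0$. No cost is incurred before $\tau$. Comparing \eqref{eq:square} at times $t\in[a,\tau]$ and $\tau$, we get
\[
V_t(z_t)=\E_t\Big[V_\tau(z_\tau)-\int_t^\tau|U\alpha|_{\br}^2\,dv\Big].
\]
The continuous version $Y$ of the right-hand side is nonnegative, and $Y-\int_a^\cdot|U\alpha|^2_{\br}\,dv$ is a martingale starting from $0$. Hence, for every stopping time $\theta$ with values in $[a,\tau]$,
\begin{equation}\label{eq:stop}
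\E\big[1_{\{\theta=\tau\}}\|\alpha\|^2\big]\le c\,\E Y_\theta=c\,\E\int_a^\theta|U\alpha|^2_{\br}\,dv .
\end{equation}
Given $\beta\in L^2_\F([a,\tau],\R^l)$, solve $U\alpha=\beta$ pathwise and let $\theta_i=\inf\{t:\int_a^t|\alpha|^2\ge i\}\wedge\tau$. Apply \eqref{eq:stop} to $\alpha1_{[a,\theta_i]}$ and $\theta_i$. Almost surely $\theta_i=\tau$ for large $i$, so monotone convergence gives $\|\alpha\|_\F\le c\|\beta\|_\F$.
\end{proof}

\begin{remark}\label{R:LM}
For \eqref{eq:LM} with constant coefficients, \eqref{eq:crit} means $\sigma\neq0$. Thus the system of \cite{LM} has exactly one deterministic solution, for all $b$, $\sigma\ne0$ and $T>d$. In this special case existence can also be checked by hand, using the classical predictor $x+b\int_{I_t}\gamma_sds$ \citep{artstein}. Define $q\ge1$ by $q(t)=1+(b/\sigma)^2\int_{(t+d)\wedge T}^Tq(s)ds$. Then $P=1/q$, $K(t,s)=bP_t$, $H(t,r,s)=b^2P_t$ and $R(t,s)=\sigma^2P_s$ solve the system. These kernels are Lipschitz on their domains, so they have the regularity required in \cite{LM}.
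\end{remark}

\begin{remark}
Condition \eqref{eq:crit} becomes weaker as $d$ grows, and it allows the volatility to vanish. For instance, $\sigma_t=\sin W_t$ gives $\E_t[\sigma_{t+d}^2]\ge(1-e^{-2d})/2$.

A delay in the \emph{state}, on the other hand, can restrict the horizon. For $dX_t=-X_{t-1}dt+\alpha_{t-1}dW_t$ with zero initial data, $\E[X_T^2]=\E\int_0^{T-1}\psi(T-1-t)^2\alpha_t^2dt$. Here the fundamental solution $\psi$ is continuous and equals $\min(1,2-t)$ on $[0,2]$. By Theorem \ref{T:main}, an admissible solution for this cost exists exactly when $T<3$.
\end{remark}

The next example shows that admissibility cannot be dropped from the uniqueness statement.

\begin{example}\label{ex:nonunique}
Let all dimensions be one, $d=1$, $T=2$, $F=G=N=1$, and let the other coefficients vanish. The admissible solution is $P=R=1$, $K=H=0$. We construct a second $H$.

Let $f''=2f(1-f)$, $f(0)=2$, $f'(0)=0$. Since $f'^2=2f^2-\frac43f^3+\frac83$, the even function $f$ decreases from $2$ to $0$ on some interval $[0,y_0]$. Let $\theta$ be the exit time of $Y_t=\int_0^t(1-v)^{-1/2}dW_v$ from $(-y_0,y_0)$, so that $\theta<1$ a.s. Put $\psi_t=-(1-t)f(Y_{t\wedge\theta})$. This process vanishes after $\theta$, and before $\theta$ its drift is $f-f''/2=\psi_t^2/(1-t)^2$. Therefore
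\[
H(t,r,s)=\frac{\psi_t}{(2-r)(2-s)}\,1_{\{r,s>1\}}
\]
satisfies \eqref{eq:ric}--\eqref{eq:bdry}, together with $P=R=1$ and $K=0$. Moreover $\|H(t,\cdot,\cdot)\|\le2$ and $\|h_t\|^2\le4(1-t)^{-1}1_{\{t<\theta\}}$. As $Y_{\cdot\wedge\theta}$ is a bounded martingale, $\|h_t\|$ is in $\bmo$. All conditions of Definition \ref{D:sol} hold.
\end{example}

\section{Application to mean-variance selection with execution delay in a random market}\label{S:mv}

Consider a riskless asset with zero interest rate and $l$ risky assets with returns $b_tdt+\sigma_tdW_t$, where $b$ and $\sigma$ are bounded and progressive. The amounts $\alpha_t$ ordered at time $t$ are held at time $t+d$. The wealth satisfies
\[
dX_t=u_t^\top(b_t\,dt+\sigma_t\,dW_t),\qquad X_0=x_0,\qquad u=\gamma\text{ on }[0,d],\qquad u_{t+d}=\alpha_t .
\]
Given $\bar x\in\R$, the investor solves
\begin{equation}\label{eq:mv}
\min\big\{\Var(X_T):\ \alpha\in\Acal_0,\ \E[X_T]=\bar x\big\}.
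\end{equation}
We use the Riccati system of the single delay case, with $n=1$, $G=1$, $B=b^\top$, $D_j^\top$ equal to the $j$-th column of $\sigma$, and $A,C_j,Q,N$ equal to zero. The passage to \eqref{eq:mv} is the usual Lagrange multiplier argument, as in Section 5 of \cite{LM}.

\begin{theorem}\label{T:mv}
Assume that $\E_t[\sigma_{t+d}\sigma_{t+d}^\top]\ge\eps\,\Id$ a.e.\ on $[0,T-d]\times\Omega$ for some $\eps>0$, and that $\E_t[b_{t+d}]$ is not a.e.\ zero there. Then the admissible solution exists and $0<P_0<1$. Set
\[
\mathsf k=\int_0^d\gamma_s^\top K(0,s)\,ds,\qquad\lambda=\frac{P_0(x_0-\bar x)+\mathsf k}{1-P_0},\qquad\xi=\bar x-\lambda .
\]
The unique solution of \eqref{eq:mv} is the feedback strategy
\[
\alpha^*_t=-\rho_t^{-1}\Big\{\kappa_t(X^*_t-\xi)+\int_t^{t+d}h_t(s)u^*_s\,ds\Big\},
\]
and $\Var(X_T^*)=V_0(x_0-\bar x,\gamma)+(1-P_0)\lambda^2$. For $\gamma=0$, this is $\frac{P_0}{1-P_0}(\bar x-x_0)^2$.
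\end{theorem}

\begin{proof}
Theorem \ref{T:explicit} gives the solution and $P_0>0$. Starting from $z=(1,0)$, a small negative multiple of the control $\E_t[b_{t+d}]$ has cost less than $1$. Hence $P_0<1$.

Put $x=x_0-\xi$. By Proposition \ref{P:adm}, applied to $X-\xi$, the strategy $\alpha^*$ is the unique minimizer of $\E[(X_T-\xi)^2]$, and the minimum is $V_0(x,\gamma)$. Using the same control from the initial value $x+y$, we get
\[
V_0(x+y,\gamma)\le V_0(x,\gamma)+2y\,\E[X_T^*-\xi]+y^2,\qquad y\in\R .
\]
Comparing derivatives at $y=0$ gives $\E[X_T^*-\xi]=P_0x+\mathsf k=\lambda$, that is, $\E[X^*_T]=\bar x$. Every strategy with mean $\bar x$ satisfies $\Var(X_T)=\E[(X_T-\xi)^2]-\lambda^2$. So $\alpha^*$ is the unique solution of \eqref{eq:mv}. Its variance is $V_0(x_0-\bar x+\lambda,\gamma)-\lambda^2$, which expands to the stated expression.
\end{proof}

\appendix

\section{Proof of existence in Theorem \ref{T:main}}\label{S:app}

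We construct the solution on the slices $[a,\tau]$, where $\tau=T,T-d,T-2d,\dots$ and $a=(\tau-d)^+$. Section \ref{A:fact} contains the only nonlinear step. Section \ref{A:lin} solves the equations when the traces are given. Sections \ref{A:init} and \ref{A:ind} carry out the induction.

Conditional expectations and solutions of linear backward equations that depend on a parameter are taken in jointly measurable versions \citep{SY}. Martingales are taken continuous, and measurable adapted integrands are replaced by progressive versions. Operators act on matrix-valued processes column by column.

Call a bounded operator $O$ on a space $L^2_\F([a,\tau])$ \emph{causal} if $O\pi=\pi O\pi$ whenever $\pi$ is the multiplication by $1_E1_{(t,\tau]}$ with $E\in\Fcal_t$. A bounded operator given pathwise by a Volterra kernel, with or without the identity added, is causal. Taking adjoints gives $\pi O^*=\pi O^*\pi$, and since $E$ is arbitrary,
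\begin{equation}\label{eq:local}
\E_t\int_t^\tau|O^*y|^2dv\le\|O\|_{\rm op}^2\;\E_t\int_t^\tau|y|^2dv .
\end{equation}

\subsection{A factorization on the space of adapted processes}\label{A:fact}

Let $\Hcal=L^2_\F([a,\tau],\R^l)$, and let $\pi_s$ be the multiplication by $1_{(s,\tau]}$.

\begin{lemma}\label{L:fact}
Let $\varrho$ be a bounded progressive symmetric matrix process. Let $M$ be an $\Fcal_\tau$-measurable kernel on $[a,\tau]^2$ with $M(s,t)=M(t,s)^\top$ and $\|M\|\le c$ a.s. Suppose that the self-adjoint operator
\[
(\Gamma\alpha)_t=\varrho_t\alpha_t+\E_t\int_a^\tau M(t,s)\alpha_s\,ds
\]
satisfies $\Gamma\ge\eps\,\Id$ on $\Hcal$, with $\eps>0$. Then $\varrho\ge\eps\,\Id$ a.e., and there is a Volterra kernel $k(t,s)$, progressive in $t$, with $\E\|k\|^2<\infty$ and the following properties. The operator $U=\Id+k$ is bounded on $\Hcal$ and has a bounded causal inverse. For almost every $s$,
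\begin{equation}\label{eq:fact}
\varrho\,k(\cdot,s)=\pi_s(U^*)^{-1}\mu^s,\qquad\text{where}\quad\mu^s_t=1_{\{t>s\}}\E_t[M(t,s)] .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: positivity of $\varrho$.} Multiply $\alpha\in\Hcal$ by the Rademacher functions of $[a,\tau]$. For almost every $\omega$, the resulting sequence tends weakly to zero in $L^2$. Since $M$ is compact, its contribution to the quadratic form of $\Gamma$ tends to zero, by dominated convergence. Hence $\langle\alpha,\varrho\alpha\rangle\ge\eps\|\alpha\|_\F^2$ for all $\alpha$, and $\varrho\ge\eps\,\Id$.

\emph{Step 2: the response to an impulse.} The operators $\Gamma_s=\pi_s\Gamma\pi_s+\Id-\pi_s$ are strongly continuous in $s$ and have uniformly bounded inverses. The inverses are therefore strongly continuous too. So
\[
g(\cdot,s)=-\Gamma_s^{-1}\mu^s
\]
defines a measurable Volterra kernel, progressive in its first variable, with $\E\|g\|^2<\infty$ and $\pi_s\Gamma g(\cdot,s)=-\mu^s$.

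For bounded $\beta\in\Hcal$, put $\Psi\beta=\beta+\int_a^\tau g(\cdot,s)\beta_s\,ds$. The integral is both a pathwise integral and a Bochner integral in $\Hcal$. As $\beta_s$ is $\Fcal_s$-measurable, the value of $\Gamma[g(\cdot,s)\beta_s]$ at time $t>s$ is $-\E_t[M(t,s)\beta_s]$. At time $t<s$ it is $\E_t[(Mg)(t,s)\beta_s]$, where $Mg$ is the composition of the kernels. Consequently
\begin{equation}\label{eq:anticausal}
(\Gamma\Psi\beta)_t=\varrho_t\beta_t+\E_t\int_t^\tau(M+Mg)(t,s)\beta_s\,ds .
\end{equation}
In particular,
\begin{equation}\label{eq:support}
\text{if $\beta$ vanishes after a stopping time $\theta$, then so does $\Gamma\Psi\beta$.}
\end{equation}

\emph{Step 3: $\Psi$ diagonalizes $\Gamma$.} For bounded $\beta,\beta'$, consider the symmetric form
\[
\mathfrak e(\beta',\beta)=\langle\Psi\beta',\Gamma\Psi\beta\rangle-\langle\beta',\varrho\beta\rangle=\E\iint(\beta'_t)^\top w(t,s)\beta_s\,dt\,ds .
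\]
Here $w$ is the kernel of the pathwise operator $(\Id+g)^\top(\varrho+M)(\Id+g)-\varrho$, the transpose being taken in $L^2([a,\tau],\R^l)$. Since $\|w\|\le c(1+\|g\|^2)$, we have $w\in L^1(\Omega\times[a,\tau]^2)$.

If $\beta$ vanishes after some time $t_0$ and $\beta'$ vanishes before $t_0$, then $\Gamma\Psi\beta$ and $\Psi\beta'$ have disjoint supports, so $\mathfrak e(\beta',\beta)=0$. By symmetry, $\mathfrak e(\beta,\beta)=\sum_i\mathfrak e(\beta1_{O_i},\beta1_{O_i})$ for every partition of $[a,\tau]$ into intervals $O_i$. The area of $\bigcup_iO_i^2$ tends to zero with the mesh, so $\mathfrak e(\beta,\beta)=0$. That is,
\begin{equation}\label{eq:isometry}
\langle\Psi\beta,\Gamma\Psi\beta\rangle=\langle\beta,\varrho\beta\rangle .
\end{equation}
Since $\Gamma\ge\eps\,\Id$, the operator $\Psi$ extends boundedly to $\Hcal$. Passing to almost surely convergent subsequences shows that the extension is still given pathwise by $\Id+g$. Properties \eqref{eq:support} and \eqref{eq:isometry} extend by truncating $\beta$.

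\emph{Step 4: $\Psi$ is onto.} We use a stopping argument; stopped problems serve a similar purpose in \cite{SXY}. Let $k$ be the pathwise resolvent of $g$. By its series expansion, it is progressive in its first variable. Given $\alpha\in\Hcal$, the process $\beta=(\Id+k)\alpha$ is progressive and $\|\beta\|<\infty$ a.s. Put
\[
\theta_i=\inf\Big\{t:\int_a^t|\beta|^2\ge i\Big\}\wedge\tau,\qquad\beta^i=\beta1_{[a,\theta_i]},\qquad\alpha^i=\Psi\beta^i .
\]
Then $\alpha^i=\alpha$ before $\theta_i$, and $\Gamma\alpha^i=0$ after $\theta_i$ by \eqref{eq:support}. Thus $\langle\alpha-\alpha^i,\Gamma\alpha^i\rangle=0$, and
\[
\eps\|\beta^i\|_\F^2\le\langle\beta^i,\varrho\beta^i\rangle=\langle\alpha^i,\Gamma\alpha^i\rangle\le\langle\alpha,\Gamma\alpha\rangle .
\]
Letting $i\to\infty$ shows that $U=\Id+k$ is bounded on $\Hcal$. Its inverse is the causal operator $\Psi$, and \eqref{eq:isometry} becomes $\Gamma=U^*\varrho\,U$.

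\emph{Step 5: proof of \eqref{eq:fact}.} The resolvent identity $k=-(\Id+k)g$ reads $k(\cdot,s)=-Ug(\cdot,s)$. Hence $\pi_sU^*\varrho\,k(\cdot,s)=-\pi_s\Gamma g(\cdot,s)=\mu^s$. It remains to apply $\pi_s(U^*)^{-1}$, which equals $\pi_s(U^*)^{-1}\pi_s$ by causality.
\end{proof}

\subsection{The linear equations on a slice}\label{A:lin}

In this subsection $\rho,\kappa,h,\bh$ are given coefficients on $[a,\tau]$, not yet known to be traces, and $\br,\bk$ are defined by \eqref{eq:bars}. We assume that either they all vanish, or $\rho$ is bounded and symmetric with $\br\ge\eps\,\Id$.

Let $d\Phi=A\Phi\,dt+C_j\Phi\,dW^j$ with $\Phi_0=\Id$. The matrix $\Phi$ is invertible, and its inverse also solves a linear equation with bounded coefficients. Hence
\begin{equation}\label{eq:Phi}
\E_t\sup_{v\ge t}\big(|\Phi_v\Phi_t^{-1}|^2+|\Phi_t\Phi_v^{-1}|^2\big)\le c .
\end{equation}

\begin{lemma}\label{L:P}
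Let $P_\tau$ be bounded, symmetric and $\Fcal_\tau$-measurable. Assume that
\begin{equation}\label{eq:kPhi}
\E_t\int_t^\tau|\kappa_v\Phi_ve|^2dv\le c\,|\Phi_te|^2,\qquad e\in\R^n,\ t\in[a,\tau].
\end{equation}
Then the first equation of \eqref{eq:ric} has a bounded symmetric solution on $[a,\tau]$ with terminal value $P_\tau$, and $\Lambda,\bk\in\bmo$.
\end{lemma}

\begin{proof}
Define $P$ by
\[
\Phi_t^\top P_t\Phi_t=\E_t\Big[\Phi_\tau^\top P_\tau\Phi_\tau+\int_t^\tau\Phi_v^\top\widetilde Q_v\Phi_v\,dv\Big].
\]
We have $|y^\top\widetilde Qy|\le c(|y|^2+|\kappa y|^2)$. So \eqref{eq:Phi} and \eqref{eq:kPhi} give $|(\Phi_te)^\top P_t\Phi_te|\le c|\Phi_te|^2$, first for all rational $e$ and then for all $e$. Thus $P$ is bounded. By martingale representation, $P$ is an It\^o process, with an a.s.\ square-integrable integrand $\Lambda$. Identifying the drift of $\Phi^\top P\Phi$ shows that it solves the equation.

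Write $\kappa_v=(\kappa_v\Phi_v\Phi_t^{-1})(\Phi_t\Phi_v^{-1})$. The Cauchy--Schwarz inequality, \eqref{eq:Phi} and \eqref{eq:kPhi} give $\E_t\int_t^\tau|\kappa_v|dv\le c$. Choose a constant $c_0$ with $P+c_0\Id\ge\Id$. The drift of $P$ contains $\bk^\top\br^{-1}\bk$ with a plus sign, so the drift of the bounded process $|P+c_0\Id|^2$ is at least
\[
c^{-1}|\bk|^2+\tfrac12|\Lambda|^2-c\,(1+|\kappa|).
\]
After localization, taking $\E_t$ gives $\bk,\Lambda\in\bmo$.
\end{proof}

On the slice, a \emph{date} is a number $s\in[a,(\tau+d)\wedge T]$, and a \emph{pair} is a couple of dates $(r,s)$ with $s<r<s+d$. The processes $K(\cdot,s)$ and $H(\cdot,r,s)$ end at time $s\wedge\tau$. We denote their $\Fcal_{s\wedge\tau}$-measurable terminal values by $\zeta(s)$ and $\chi(r,s)$, with $\chi=0$ if $(r,s)$ is not a pair. We call $\zeta$ \emph{tame} on a set $\Dcal$ of dates, and $\chi$ \emph{tame} on a set $\Ecal$ of pairs, if respectively
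\[
\E_t\int_{\Dcal}1_{\{s\ge t\}}|\zeta(s)|^2ds\le c,\qquad\E_t\iint_{\Ecal}1_{\{s\ge t\}}|\chi(r,s)|^2dr\,ds\le c,\qquad t\in[a,\tau].
\]

\begin{lemma}\label{L:KH}
\begin{enumerate}[label=(\roman*)]
\item Let $\zeta$ be tame on $\Dcal$. Assume that $\bh=F^\top h$ on $\Dcal$, and that $\bk_t$ and $\|h_t1_\Dcal\|$ are in $\bmo$. Then the equation for $K(\cdot,s)$ has a solution for almost every $s\in\Dcal$. Restricted to $\Dcal$, the norm $\|K(t,\cdot)\|$ is bounded, and $\|Z(t,\cdot)\|$ and $K(t,t+d)$ are in $\bmo$.
\item Let $\chi$ be tame on $\Ecal\subset\Dcal^2$, and let $\|\bh_t1_\Dcal\|$ be in $\bmo$. On $\Ecal$, define
\begin{equation}\label{eq:Hslice}
H(t,r,s)=\E_t\Big[\chi(r,s)-\int_t^{s\wedge\tau}\bh_v(r)^\top\br_v^{-1}\bh_v(s)\,dv\Big],\qquad a\vee(r-d)\le t\le s\wedge\tau .
\end{equation}
Restricted to $\Ecal$, the norm $\|H(t,\cdot,\cdot)\|$ is bounded and $\|H(t,t+d,\cdot)\|$ is in $\bmo$.
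\end{enumerate}
\end{lemma}

\begin{proof}
Fix $t\in[a,\tau]$, and put $t_s=t\vee(s-d)$ for dates $s\ge t$.

(i) We use the following standard result \citep{BDHPS}. A linear backward equation with bounded coefficients, terminal value $\zeta$ and source $f$ has a unique square-integrable solution $(Y,Z)$ when $\E[|\zeta|^2+(\int|f|)^2]$ is finite, and $\E[\sup|Y|^2+\int|Z|^2]$ is at most $c$ times this quantity. Multiplying the equation by indicators of $\Fcal_t$-measurable events gives the same estimate under $\E_t$. Here $|f_v|\le c(1+|\bk_v|)|h_v(s)|$, so
\[
\E_t\Big[|K(t_s,s)|^2+\int_t^\tau|Z(v,s)|^2dv\Big]\le c\,\E_t\Big[|\zeta(s)|^2+\int_t^\tau(1+|\bk_v|^2)dv\int_t^\tau|h_v(s)|^2dv\Big].
\]
By tameness and \eqref{eq:energy}, the integral of the right-hand side over $s\in\Dcal$, $s\geq t$, is at most $c$. In particular, the data are square integrable for almost every $s$. On the left, the dates $s\le t+d$ give the bound on $K(t,\cdot)$, the dates $s>t+d$ give the bound on the trace, and the second term gives the bound on $Z$.

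(ii) By the Jensen and Cauchy--Schwarz inequalities,
\[
\E_t|H(t_r,r,s)|^2\le c\,\E_t\Big[|\chi(r,s)|^2+\int_t^\tau|\bh_v(r)|^2dv\int_t^\tau|\bh_v(s)|^2dv\Big].
\]
Integrate over the pairs in $\Ecal$ with $s\ge t$, and conclude in the same way.
\end{proof}

\subsection{The last slice $[T-d,T]$}\label{A:init}

Here all traces vanish. Lemma \ref{L:P} with $P_T=G$ gives a bounded $P$ and $\Lambda\in\bmo$. Hence $\zeta=K^0$ is tame, and Lemma \ref{L:KH}(i) gives $K$ and $Z$. Then $\chi=H^0$ is tame, and Lemma \ref{L:KH}(ii) gives $H$, which we extend by symmetry. With $R(t,s)=\E_t[R^0_s]$ we obtain a solution on $[T-d,T]$. It is admissible because $\Acal_{T-d}=\{0\}$.

\subsection{From $[\tau,T]$ to $[(\tau-d)^+,T]$}\label{A:ind}

Assume condition (a) of Theorem \ref{T:main}. Suppose that we have an admissible solution on $[\tau,T]$, with $0<\tau\le T-d$, and let $a=(\tau-d)^+$. Call a date \emph{new} if it lies in $(a+d,\tau+d]$, and \emph{old} otherwise. The new dates are the execution dates of the decisions taken during the slice. They are all larger than $\tau$.

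For $s>\tau$, the terminal values $\zeta(s)=K(\tau,s)$ and $\chi(r,s)=H(\tau,r,s)$ are known, and they are tame by Definition \ref{D:sol}(ii). For $s\le\tau$, they will be given by the right-hand sides of \eqref{eq:bdry} once these have been constructed. They then satisfy
\begin{equation}\label{eq:data}
|\zeta(s)|\le c\,(1+|\Lambda_s|+|\kappa_s|),\qquad|\chi(r,s)|\le c\,\big(|K(s,r)|+|Z(s,r)|+|h_s(r)|\big).
\end{equation}

\medskip\noindent\emph{Step 1: factorization.} For $t\in[a,\tau]$, set $\rho_t=\E_t[R(t+d,t+d)]$. This is known and bounded, because $t+d\ge\tau$. Let $\Gamma$ be the operator of Lemma \ref{L:fact} for
\[
\varrho=\br,\qquad M(t,s)=F^\top H(\tau,t+d,s+d)F .
\]
Given $\alpha\in\Hcal$, start from $z=0$ at time $0$. Use the control $\tilde\alpha$ that is zero before $a$, equal to $\alpha$ on $[a,\tau]$, and optimal after $\tau$; the last part exists by Proposition \ref{P:adm}(ii). Then $X$ and $u$ vanish on $[0,a+d]$, and $u_{s+d}=F\alpha_s$ for $s\in[a,\tau]$. Therefore
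\[
\langle\alpha,\Gamma\alpha\rangle=\E\,V_\tau(0,u|_{I_\tau})=J_0(0;\tilde\alpha)\ge\eps\|\alpha\|_\F^2 .
\]
Lemma \ref{L:fact} gives $\br\ge\eps\,\Id$, a kernel $k$ and the operator $U=\Id+k$. Testing against bounded processes shows that $(U^*y)_t=y_t+\E_t\int_t^\tau k(v,t)^\top y_v\,dv$.

\medskip\noindent\emph{Step 2: $H$ on pairs of new dates.} Let $s$ be any date for which $\chi(r,s)$ is known and square integrable over the new dates $r$. Define
\begin{equation}\label{eq:defh}
\bh_t(s)=1_{\{t>s-d\}}\big((U^*)^{-1}f^s\big)_t,\qquad f^s_t=F^\top\E_t[\chi(t+d,s)] .
\end{equation}
By \eqref{eq:local},
\begin{equation}\label{eq:hbound}
\E_t\int_t^\tau|\bh_v(s)|^2dv\le c\,\E_t\int_t^\tau|\chi(v+d,s)|^2dv .
\end{equation}
Since $\chi(v+d,s)=0$ for $v\ge s$, it follows that $\bh_v(s)=0$ for $v>s$. So, for almost every $t>s-d$,
\begin{equation}\label{eq:heq}
\bh_t(s)=\E_t\Big[F^\top\chi(t+d,s)-\int_t^{s\wedge\tau}k(v,t)^\top\bh_v(s)\,dv\Big],\qquad t\le s\wedge\tau .
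\end{equation}

For now we use this for new $s$. Integrating \eqref{eq:hbound} in $s$ shows that $\|\bh_t\|$, restricted to the new dates, is in $\bmo$. For $s\in[a,\tau]$ we have $f^{s+d}F=\mu^s$, so \eqref{eq:fact} gives
\begin{equation}\label{eq:hk}
\bh_t(s+d)F=\br_t\,k(t,s).
\end{equation}
Lemma \ref{L:KH}(ii) now defines $H$ on pairs of new dates. We set $h_t(s)=H(t,t+d,s)$ for new $s$; its norm is in $\bmo$. By \eqref{eq:hk}, $k(v,t)^\top=F^\top\bh_v(t+d)^\top\br_v^{-1}$. Comparing \eqref{eq:heq} with \eqref{eq:Hslice} at $r=t+d$, we find
\begin{equation}\label{eq:consistent}
\bh_t(s)=F^\top H(t,t+d,s)=F^\top h_t(s),
\end{equation}
as required by \eqref{eq:bars}.

\medskip\noindent\emph{Step 3: $\kappa$ and $P$.} By \eqref{eq:energy}, the formula $(\Theta\beta)_v=\int_a^vh_v(r+d)\beta_r\,dr$ defines a bounded causal operator on $L^2_\F([a,\tau],\R^p)$. Its adjoint is $(\Theta^*y)_r=\E_r\int_r^\tau h_v(r+d)^\top y_v\,dv$. By \eqref{eq:hk} and \eqref{eq:consistent},
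\[
U^*=\Id+F^\top\Theta^*F\br^{-1}.
\]
Define successively
\begin{equation}\label{eq:defk}
\begin{aligned}
\varphi_r&=\E_r[K(\tau,r+d)\Phi_\tau]+\big(\Theta^*(S\Phi)\big)_r,\\
y&=(U^*)^{-1}F^\top(\varphi+\rho S\Phi),\\
\kappa&=\big(\varphi-\Theta^*(F\br^{-1}y)\big)\Phi^{-1}.
\end{aligned}
\end{equation}
Then $\bk=F^\top(\kappa+\rho S)$ satisfies $\bk\Phi=U^*y-(U^*-\Id)y=y$. For $e\in\R^n$, the bound on $\|K(\tau,\cdot)\|$ and \eqref{eq:Phi} give
\[
\E_t\int_t^\tau\Big(\big|\E_r[K(\tau,r+d)\Phi_\tau e]\big|^2+|\Phi_re|^2\Big)dr\le c\,|\Phi_te|^2 .
\]
Applying \eqref{eq:local} to $\Theta$ and $U^{-1}$ transfers this bound to $\varphi e$, then to $ye$, and then to $\kappa\Phi e$. This is \eqref{eq:kPhi}. Lemma \ref{L:P} gives a bounded $P$ on $[a,\tau]$, with $\Lambda,\bk\in\bmo$.

\medskip\noindent\emph{Step 4: $K$ on new dates.} Lemma \ref{L:KH}(i) now gives $K$ and $Z$ on the new dates. For $r\in[a,\tau]$, It\^o's formula for $K(\cdot,r+d)\Phi$ on $[r,\tau]$ yields
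\[
K(r,r+d)\Phi_r=\E_r\Big[K(\tau,r+d)\Phi_\tau+\int_r^\tau h_v(r+d)^\top\big(S\Phi_v-F\br_v^{-1}y_v\big)dv\Big].
\]
By \eqref{eq:defk}, the right-hand side is $\kappa_r\Phi_r$. So $\kappa$ is the trace of $K$, and the same lemma shows that $\kappa\in\bmo$.

\medskip\noindent\emph{Step 5: $H$ on mixed pairs.} For new $r$, the fields $K(\cdot,r)$, $Z(\cdot,r)$ and $h_\cdot(r)$ are now known. Thus $\chi(r,s)$ is known for new $r$ and old $s$, and it is tame by \eqref{eq:data}. Define $\bh$ on the old dates by \eqref{eq:defh}. By \eqref{eq:hbound}, the full norm $\|\bh_t\|$ is in $\bmo$. Lemma \ref{L:KH}(ii) gives $H$ on the mixed pairs. We set $h_t(s)=H(t,t+d,s)$ for old $s$; its norm is in $\bmo$. The comparison of \eqref{eq:heq} with \eqref{eq:Hslice} gives \eqref{eq:consistent} for these dates too.

\medskip\noindent\emph{Step 6: old dates.} By \eqref{eq:data} and Steps 3 and 4, $\zeta$ is known and tame on the old dates. Lemma \ref{L:KH}(i) gives $K$ and $Z$ there. By \eqref{eq:data} again, $\chi$ is then known and tame on pairs of old dates, and Lemma \ref{L:KH}(ii) gives $H$ there. We extend $H$ by symmetry. Finally, we define $R(s,s)$ for $s\le\tau$ by \eqref{eq:bdry}, and set $R(t,s)=\E_t[R(s,s)]$. This field is bounded and its trace is $\rho$.

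\medskip\noindent\emph{Conclusion.} The new fields agree at time $\tau$ with the given ones. By Steps 2, 4, 5 and 6, the coefficients used in the construction are exactly those in \eqref{eq:traces}--\eqref{eq:bars}. With the tower property, the concatenated fields therefore satisfy \eqref{eq:ric}--\eqref{eq:bdry} on $[a,T]$. The bounds of Definition \ref{D:sol} hold on $[a,\tau]$ and on $[\tau,T]$, hence on $[a,T]$. By \eqref{eq:hk}, the operator $U^{a,\tau}$ in \eqref{eq:U} equals $U$, which is onto. Proposition \ref{P:adm}(i) shows that the solution is admissible on $[a,T]$. After finitely many slices we reach $a=0$. \qed

\end{document}
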